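\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\Lk}{\mathcal{L}_k}
\newcommand{\Lc}{\mathcal{L}_c}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wref}{\omega^{\mathrm{ref}}}

\title{Distributed PI-Control of Power Systems Frequency:\\
A Short Proof of a Corrected Stability Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed averaging PI-control of the linearized swing equation,
with connected power and communication networks. Andreasson, Dimarogonas,
Sandberg and Johansson stated that the frequencies converge for all small
averaging gains whenever the product of the two network Laplacians has a
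nonnegative quadratic form. We give a short proof, by counting the roots of
one polynomial, under one further condition: a matrix pencil built from the
Laplacians and the integral gains has no nonzero imaginary eigenvalue. This
condition is automatic when the quadratic form is positive on nonconstant
vectors. It also holds for uniform integral gains, and for almost all
integral gains. It cannot be dropped. If it fails and the total damping is
uniform, then the loop is unstable for all small averaging gains, and a
network of 28 buses shows that it can fail. The original statement is
therefore false in a borderline case, and the corrected one is sharp.
\end{abstract}

\section{Introduction}
Integral action removes static errors, but in a large network there may be
no single place where the integrator can be put. If every node has an
integrator of its own, then the integral states can drift apart. A remedy is
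to let neighboring nodes average these states. The result is the distributed
averaging PI-controller, which was introduced for inverter-based microgrids
in \cite{SDB} and for power transmission systems in \cite{ECC}.

Andreasson, Dimarogonas, Sandberg and Johansson \cite{ADSJ} analyzed this
controller for arbitrary positive integral gains. They first give a
criterion for zero static error in a general linear system
\cite[Theorem~2]{ADSJ}. Their main result
\cite[Lemma~3 and Corollary~4]{ADSJ} concerns the linearized swing equation.
It states that if the Laplacians $\Lk$ and $\Lc$ of the power and
communication networks satisfy $x^T\Lk\Lc x\ge0$ for all real $x$, then
every sufficiently small averaging gain $\gamma$ yields frequency regulation
and proportional power sharing. The proof expands a $3n\times3n$
determinant, bounds the coefficients of a family of cubics, and applies the
Routh--Hurwitz test. A rank computation and a change of coordinates then
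identify the limit. However, the cubics are formed with real vectors only,
while a nonreal root generally has a complex null vector.

Later proofs use Lyapunov functions. Energy arguments for nonlinear swing
models are given in \cite{ZMD,TBD,WDM}. In the notation below, the
controller of \cite{WDM} has its averaging term multiplied by the inverse of
the integral gain matrix $K^I$. This is the controller of \cite{ADSJ} when
the gains are uniform, so that case is known. For nonuniform gains, the
derivative of the usual energy along the loop of \cite{ADSJ} contains the
indefinite term $-\gamma z^TK^I\Lc z$. Simpson-Porco \cite{SP} treats very
general power system models by singular perturbation, in a regime where
$K^I$ and $\gamma$ tend to zero together. These results do not cover a fixed
nonuniform $K^I$.

Here we observe that the integral state alone obeys a third-order equation,
and we count its characteristic roots as $\gamma\to0$. There are $2n$ roots
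of a damped oscillator, $n-1$ roots of order $\gamma$, and one root at zero.
The limits of the frequencies and the inputs follow from the same equation.
No determinant expansion, coefficient bound, Routh--Hurwitz test for cubics,
reduction of the state space or Lyapunov function is needed. The polynomial
matrix that we use already appears in \cite{ADSJ}, and the splitting of
roots into a fast and a slow group is classical \cite[Ch.~2]{KKO}.

The count requires that no rescaled slow root tends to a nonzero point of
the imaginary axis. We thus assume one condition more than \cite{ADSJ} does.
This is unavoidable, since we show that the statement in \cite{ADSJ} is
false without it. For given Laplacians with $x^T\Lk\Lc x\ge0$ and given
integral gains, our condition is necessary and sufficient for the conclusion
to hold for all inertias, dampings and proportional gains.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:general} reproves
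the criterion for general linear systems. In Section~\ref{sec:power},
Parts~A--C contain the whole proof of the frequency control theorem, and
Parts~D and~E examine the added condition. Section~\ref{sec:end} concludes.

\section{Model and problem setup}\label{sec:model}
The plant is
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu+d,\qquad y=Cx+\eta,
\end{equation}
with one input and one output at each node. The disturbance $d$, the
measurement error $\eta$ and the reference $r$ are constant. The controller
is
\begin{equation}\label{eq:ctrl}
\dot z=r-y-\gamma\Lc z,\qquad u=K^P(r-y)+K^Iz.
\end{equation}
Here $K^P$ and $K^I$ are positive diagonal matrices, $\gamma>0$, and $\Lc$
is the Laplacian of a connected undirected graph with positive weights. Such
a Laplacian is symmetric and positive semidefinite. Its kernel is spanned by
the all-ones vector $\one$, and its range is $\one^\perp$.

The closed loop is \emph{output stable} if its observable modes are stable,
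that is, if $Cx(t)\to0$ for every solution with $d=0$ and $\eta=r=0$.

\section{Distributed PI-control by averaging}\label{sec:general}
The following is \cite[Theorem~2]{ADSJ}. We prove it by superposition. It is
not used in the later sections.

\begin{theorem}\label{th:general}
Let the loop \eqref{eq:plant}--\eqref{eq:ctrl} be output stable, and let
$\eta=0$. Suppose that there are $x_0$ and $k\in\mathbb{R}$ such that
$Cx_0=r$ and $w=Ax_0-kBK^I\one+d$ lies in the unobservable subspace of
$(A,C)$. Then $y(t)\to r$ from every initial state.
\end{theorem}

\begin{proof}
Put $\bar x(t)=x_0+\int_0^te^{A\tau}w\,d\tau$ and $\bar z=-k\one$. Since
$Ce^{A\tau}w=0$, we have $C\bar x=r$. Moreover, $\Lc\bar z=0$ and
$\dot{\bar x}=e^{At}w=A\bar x+BK^I\bar z+d$. So $(\bar x,\bar z)$ is a
solution with $y\equiv r$. Any other solution differs from it by an unforced
solution, whose output tends to zero.
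\end{proof}

\section{Power transmission systems}\label{sec:power}
\subsection{Introduction}
The linearized swing equation of a network of $n\ge2$ buses is
\begin{equation}\label{eq:swing}
\dot\delta=\omega,\qquad J\dot\omega=-\Lk\delta-D\omega+u+p^m .
\end{equation}
The vectors $\delta$, $\omega$ and $p^m$ contain the phase angles, the
frequencies and the constant loads. The inertia $J$, written $M^{-1}$ in
\cite{ADSJ}, and the damping $D$ are positive diagonal matrices, and $\Lk$
is the Laplacian of the connected power network. We apply \eqref{eq:ctrl}
with $y=\omega+\eta$ and $r=\wref\one$. Write
\[
\Delta=D+K^P,\qquad H=\Lk+K^I,
\]
and note that both matrices are positive definite.

Let $\hat\omega=\wref-\frac1n\one^T\eta$. The vector $r-\eta-\hat\omega\one$
is orthogonal to $\one$, so it equals $\gamma\Lc z^0$ for some $z^0$. We
take $z^0=0$ if $\eta=0$. In terms of $\zeta=z-z^0$, the first equation in
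\eqref{eq:ctrl} reads
\begin{equation}\label{eq:omega}
\omega=\hat\omega\one-\dot\zeta-\gamma\Lc\zeta .
\end{equation}
Differentiating the second equation in \eqref{eq:swing} gives
$J\ddot\omega+\Delta\dot\omega+\Lk\omega=K^I\dot\zeta$. Substituting
\eqref{eq:omega}, we obtain
\begin{equation}\label{eq:ode}
Q_\gamma(d/dt)\,\zeta=0,
\end{equation}
where
\[
Q_\gamma(s)=(s^2J+s\Delta+\Lk)(sI+\gamma\Lc)+sK^I .
\]
The polynomial $\det Q_\gamma$ has degree $3n$, and it remains to locate its
roots. We call a root \emph{stable} if its real part is negative.

\subsection{Decentralized PI-control}\label{sec:dec}
Without averaging we have
\[
Q_0(s)=s\,(s^2J+s\Delta+H).
\]
If $(s^2J+s\Delta+H)v=0$ with $v\in\mathbb{C}^n\setminus\{0\}$, then
multiplication by $v^*$ gives a quadratic equation for $s$ with positive
coefficients, so $\re s<0$. Hence $\det Q_0$ has $2n$ stable roots and $n$
roots at zero.

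\subsection{Distributed PI-control by average consensus}
To see where averaging moves the $n$ roots at zero, put $s=\gamma\mu$:
\begin{equation}\label{eq:slow}
\begin{aligned}
\gamma^{-1}Q_\gamma(\gamma\mu)={}&\mu H+\Lk\Lc\\
&+\gamma\mu(\gamma\mu J+\Delta)(\mu I+\Lc).
\end{aligned}
\end{equation}
As $\gamma\to0$, the determinant of \eqref{eq:slow} tends to
\[
\chi(\mu)=\det(\mu H+\Lk\Lc),
\]
which has degree $n$. We use two conditions:
\begin{itemize}
\item[(P)] $x^T\Lk\Lc x\ge0$ for all $x\in\mathbb{R}^n$;
\item[(N)] $\chi(\ii\beta)\ne0$ for all real $\beta\ne0$.
\end{itemize}
Condition (P) is the hypothesis of \cite{ADSJ}, and (N) is the added one.

We also use the continuity of roots, which follows from Rouch\'e's theorem.
If polynomials of bounded degree converge coefficientwise to $f\ne0$, then
any sufficiently small disc about an $m$-fold root of $f$ eventually
contains exactly $m$ of their roots.

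\begin{lemma}\label{lem:roots}
Assume (P) and (N). There is $\bar\gamma>0$ such that, for
$0<\gamma<\bar\gamma$, the polynomial $\det Q_\gamma$ has a simple root at
zero and $3n-1$ stable roots.
\end{lemma}

\begin{proof}
If $(\mu H+\Lk\Lc)v=0$ with $v\ne0$, then
\begin{equation}\label{eq:re}
(\re\mu)\,v^*Hv=-\re v^*\Lk\Lc v\le0,
\end{equation}
by (P) applied to the real and imaginary parts of $v$. By (N), every nonzero
root of $\chi$ is therefore stable. The left and right kernels of $\Lk\Lc$
are spanned by $\one$, so its adjugate is $c\one\one^T$ with $c\ne0$. Thus
$\chi(0)=0$ and $\chi'(0)=c\,\one^TH\one\ne0$, and $\chi$ has exactly $n-1$
stable roots.

Let $\gamma$ be small. By continuity of roots, $\det Q_\gamma$ has $2n$
stable roots near those of $\det Q_0$. By \eqref{eq:slow}, it has another
$n-1$ stable roots, of order $\gamma$. The one remaining root is zero, since
$Q_\gamma(0)\one=0$.
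\end{proof}

We can now prove the statements of \cite[Lemma~3 and Corollary~4]{ADSJ},
with (N) added.

\begin{theorem}\label{th:main}
Assume (P) and (N). For any positive diagonal $J$, $D$ and $K^P$ there is
$\bar\gamma>0$ such that, for $0<\gamma<\bar\gamma$, the system
\eqref{eq:swing} controlled by \eqref{eq:ctrl} is output stable with respect
to $\omega$. For all $p^m$, $\eta$, $\wref$ and all initial states,
\[
\lim_{t\to\infty}\omega(t)=\Big(\wref-\frac1n\one^T\eta\Big)\one .
\]
If $\eta=0$, then also $u(t)\to kK^I\one$ for some $k\in\mathbb{R}$.
\end{theorem}

\begin{proof}
Applying the adjugate of $Q_\gamma$ to \eqref{eq:ode} shows that each entry
of $\zeta$ solves the scalar equation with characteristic polynomial
$\det Q_\gamma$. By Lemma~\ref{lem:roots}, $\zeta$ tends to a constant
$\zeta_\infty$ and all its derivatives tend to zero. In the limit,
\eqref{eq:ode} becomes $\Lk\Lc\zeta_\infty=0$, so $\zeta_\infty=k\one$. Now
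\eqref{eq:omega} gives $\omega\to\hat\omega\one$. If $\eta=0$, then
$r-y\to0$ and $z=\zeta$, so $u\to kK^I\one$. Output stability is the case
$p^m=\eta=0$, $\wref=0$.
\end{proof}

\begin{remark}\label{rem:strict}
If $x^T\Lk\Lc x>0$ for all nonconstant real $x$, then (N) is automatic.
Indeed, $\re\mu=0$ in \eqref{eq:re} forces $v$ to be constant, so $\mu Hv=0$
and $\mu=0$. This covers the choice $\Lc=k_1\Lk$, $k_1>0$, suggested in
\cite{ADSJ}.
\end{remark}

\subsection{The added condition}
We show that (N) rarely fails, and then that it is necessary. Let
$S=\Lk\Lc+\Lc\Lk$, so that (P) says that $S$ is positive semidefinite. Under
(P), the equality in \eqref{eq:re} gives, for real $\beta$,
\begin{equation}\label{eq:ker}
(\ii\beta H+\Lk\Lc)v=0\quad\Longrightarrow\quad Sv=0 .
\end{equation}

\begin{proposition}\label{pr:when}
Assume (P). Then (N) holds
\begin{enumerate}
\item[(a)] for every $K^I$, if $S$ has rank at least $n-2$;
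\item[(b)] if $K^I=\kappa I$ with $\kappa>0$;
\item[(c)] for every $K^I$ outside the zero set of a nonzero polynomial that
depends on $\Lk$ and $\Lc$, and hence for almost every $K^I$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a) and (b), suppose that $(\ii\beta H+\Lk\Lc)v=0$ with $v\ne0$ and real
$\beta\ne0$.

(a) By \eqref{eq:ker}, $v=c_1\one+c_2x$ for some real vector $x$ and complex
$c_1,c_2$. Then $v^*\Lk\Lc v=|c_2|^2x^T\Lk\Lc x$ is real. But it equals
$-\ii\beta v^*Hv$, a contradiction.

(b) Multiply by $v^*\Lc$ and take imaginary parts. This gives
$\frac12v^*Sv+\kappa v^*\Lc v=0$. Hence $\Lc v=0$ and then $Hv=0$, a
contradiction.

(c) Let $f(\mu)=\chi(\mu)/\mu$. The resultant of $f(\mu)$ and $f(-\mu)$ is a
polynomial in the entries of $K^I$, and it vanishes whenever (N) fails. It
is nonzero at $K^I=I$, where all roots of $f$ are stable by (b) and the
proof of Lemma~\ref{lem:roots}.
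\end{proof}

\begin{theorem}\label{th:converse}
Assume that (P) holds and (N) fails. Let $J$ be any positive diagonal
matrix, and let $D+K^P=\alpha I$ with $\alpha>0$. Then, for every
sufficiently small $\gamma>0$, the closed loop is not output stable, and
$\omega(t)$ is unbounded for some initial state.
\end{theorem}

\begin{proof}
Let $\chi(\ii\beta)=0$ with real $\beta\ne0$. By \eqref{eq:slow} and
continuity of roots, there are numbers $\mu_\gamma\to\ii\beta$ and unit
vectors $v_\gamma$ with $Q_\gamma(\gamma\mu_\gamma)v_\gamma=0$. We claim
that $\re\mu_\gamma>0$ for all small $\gamma$.

Otherwise, take a sequence $\gamma\to0$ along which $\re\mu_\gamma\le0$ and
$v_\gamma\to v$. Then $(\ii\beta H+\Lk\Lc)v=0$, and \eqref{eq:ker} gives
$\Lc\Lk v=\ii\beta Hv$, that is, $v^*\Lk\Lc=-\ii\beta v^*H$. Multiplying
\eqref{eq:slow} by $v^*$ on the left and by $v_\gamma$ on the right, we get
\[
\frac{\mu_\gamma-\ii\beta}{\gamma}
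=-\frac{\mu_\gamma\,v^*(\gamma\mu_\gamma J+\alpha I)
(\mu_\gamma I+\Lc)v_\gamma}{v^*Hv_\gamma}.
\]
The right side tends to $\alpha(\beta^2-\ii\beta v^*\Lc v)/v^*Hv$, whose
real part is positive. This contradiction proves the claim.

Put $s=\gamma\mu_\gamma$ and $w=-(sI+\gamma\Lc)v_\gamma$. Since $\re s>0$,
we have $w\ne0$. Substitution shows that
$(\delta,\omega,z)=e^{st}(w/s,\,w,\,v_\gamma)$ solves the unforced loop. Its
real or its imaginary part is a real solution with unbounded $\omega$. By
superposition, the forced loop also has a solution with unbounded $\omega$.
\end{proof}

\subsection{A counterexample}
Finally, we show that Theorem~\ref{th:converse} is not vacuous.

\begin{proposition}\label{pr:example}
There are Laplacians $\Lk$ and $\Lc$ of complete graphs on $28$ buses with
positive weights, and a positive diagonal $K^I$, such that (P) holds and (N)
fails.
\end{proposition}

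\begin{proof}
\emph{A three-dimensional model.} The symmetric matrices
\[
X_0=\begin{bmatrix}136&16&0\\16&20&4\\0&4&4\end{bmatrix},\quad
Y_0=\begin{bmatrix}169&-19&1\\-19&16&-4\\1&-4&4\end{bmatrix}
\]
have the product
\[
X_0Y_0=24\begin{bmatrix}945&-97&3\\97&0&-2\\-3&2&0\end{bmatrix}
=c\,e_1e_1^T+\Omega_0 ,
\]
where $c>0$ and $\Omega_0\ne0$ is skew-symmetric. The vector
$\xi_0=[2,3,97]^T$ satisfies $\Omega_0\xi_0=0$. Let
\[
W=\begin{bmatrix}100&19.2&3\\19.2&100&4.2\\3&4.2&100\end{bmatrix},
\]
and let $\Lambda$ be the diagonal matrix with
$\Lambda_{jj}=\sum_lW_{jl}\,l/j$, that is,
$\Lambda=\diag(147.4,\,115.9,\,103.8)$. By inspection, the strict
inequalities
\begin{equation}\label{eq:dom}
|(X-\Lambda)_{jl}|<W_{jl},\qquad |(Y-\Lambda)_{jl}|<W_{jl}
\end{equation}
hold for all $j,l$ when $X=X_0$ and $Y=Y_0$.

Choose an orthogonal matrix $O$ such that $g=Oe_1$ has positive entries.
Take it so close to $I$ that $\xi=O\xi_0$ has positive entries, and that
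\eqref{eq:dom} holds for $X=OX_0O^T$ and $Y=OY_0O^T$. Then
\[
XY=c\,gg^T+\Omega,\qquad \Omega^T=-\Omega\ne0,\qquad \Omega\xi=0 .
\]

\emph{The networks.} Divide the buses into groups $j=1,2,3$ of sizes
$2j^2=2,8,18$. Let $\mathcal{L}_0$ be the Laplacian of the complete graph in
which an edge between groups $j$ and $l$ has weight $W_{jl}/(2jl)$, also
when $j=l$. Let the $j$th column of $U\in\mathbb{R}^{28\times3}$ equal
$1/(j\sqrt2)$ on one half of group $j$, $-1/(j\sqrt2)$ on the other half,
and zero elsewhere. Then $U^TU=I$ and $U^T\one=0$. The weights depend only
on the groups, and each column of $U$ sums to zero on its group, so
$\mathcal{L}_0U=U\Lambda$. Define
\begin{align*}
\Lk&=\mathcal{L}_0+U(X-\Lambda)U^T,\\
\Lc&=\mathcal{L}_0+U(Y-\Lambda)U^T .
\end{align*}
These matrices are symmetric with zero row sums, and by \eqref{eq:dom} their
off-diagonal entries are negative. So they are Laplacians of complete
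graphs. They satisfy $\Lk U=UX$ and $\Lc U=UY$, and both agree with
$\mathcal{L}_0$ on the invariant subspace $\ker U^T$. For $x=Ua+b$ with
$U^Tb=0$ it follows that
\[
x^T\Lk\Lc x=c\,(g^Ta)^2+\|\mathcal{L}_0b\|^2\ge0,
\]
which is (P).

\emph{The gains.} Give every bus of group $j$ the integral gain
\[
\kappa_j=\big(\rho g_j-(X\xi)_j\big)/\xi_j,
\]
where $\rho>0$ is so large that all $\kappa_j$ are positive. Let
$G=X+\diag(\kappa_1,\kappa_2,\kappa_3)$. Then $G\xi=\rho g$ and $HU=UG$, so
$G=U^THU$ is positive definite. The nonzero skew-symmetric matrix
$G^{-1/2}\Omega G^{-1/2}$ has a nonzero imaginary eigenvalue. Hence
$\Omega a=-\ii\beta Ga$ for some complex $a\ne0$ and real $\beta\ne0$.
Multiplication by $\xi^T$ gives $g^Ta=0$. Therefore $XYa=\Omega a$, and
\[
(\ii\beta H+\Lk\Lc)Ua=U(\ii\beta G+XY)a=0 .
\]
Thus $\chi(\ii\beta)=0$.
\end{proof}

With $J=D=K^P=I$, this network meets all the hypotheses of
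\cite[Lemma~3 and Corollary~4]{ADSJ}. By Theorem~\ref{th:converse}, their
conclusions fail for every sufficiently small $\gamma$.

\section{Discussion and Conclusions}\label{sec:end}
Under (P) and (N), frequency regulation and power sharing for small $\gamma$
follow from one third-order equation and a count of its roots.
Theorems~\ref{th:main} and~\ref{th:converse} together show that, under (P),
these conclusions hold for all $J$, $D$ and $K^P$ if and only if (N) holds.
The statement of \cite{ADSJ} is thus correct for the communication weights
suggested there, for uniform integral gains, and for almost all other
integral gains. It can fail only when the form $x^T\Lk\Lc x$ vanishes on a
plane orthogonal to $\one$, and Proposition~\ref{pr:example} shows that this
exception does occur.

\end{document}
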